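# On Quasianalyticity and Spectral Embeddings of Generalized Barron Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Barron space $B_\sigma^\varphi$ of Lu and Zhang consists of shallow networks with activation $\sigma$ whose parameter measure integrates a norm function $\varphi$. We ask how fast $\varphi$ may grow before such networks can no longer modify a function locally, and we answer this for every Borel activation and every norm function. One logarithmic integral, formed from the polynomial approximation errors of single neurons, decides. If it diverges, every function in $B_\sigma^\varphi$ is determined by its values on any open set. If it converges, $B_\sigma^\varphi$ contains bump functions and lies locally between two weighted spectral Barron spaces. Their weights differ by a dilation and by $1+\epsilon$ powers of the frequency, and the constants do not depend on the dimension. For the sine, GELU and the sigmoid, the criterion becomes the integrability of $\log\varphi$, $\sqrt{\log\varphi}$ and $\log\log\varphi$, respectively, against $t^{-2}dt$. We also identify the spaces with stretched exponential norm functions as Gevrey scales, and determine when Tikhonov regularization extrapolates from a subdomain.

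## 1. Introduction

Shallow networks with a continuous non-polynomial activation are dense in the continuous functions on a cube [12]. Differences between activations appear once the parameters carry a cost. This observation underlies both the spectral Barron spaces, which go back to [2], and the Barron spaces of [9].

Lu and Zhang [14] recently placed these spaces in one family. Let $\Omega=(0,1)^d$ and let $\sigma:\mathbb R\to\mathbb C$ be Borel measurable. A *norm function* for $\sigma$ is a non-decreasing $\varphi:[0,\infty)\to(0,\infty)$ with $|\sigma(t)|\le C\varphi(|t|)$. The space $B_\sigma^\varphi$ consists of the functions

$$
f(x)=\int_{\mathbb R^{d+1}}\sigma(w\cdot x+b)\,d\rho(w,b)\quad\text{a.e. in }\Omega,\qquad
\|\rho\|_\varphi:=\int\varphi(\|w\|_1+|b|)\,d|\rho|<\infty,
\tag{1.1}
$$

normed by the infimum of $\|\rho\|_\varphi$.

For an open set $U$ and a positive weight $V$ such that $1/V$ grows at most polynomially, let $\mathscr B_V(U)$ consist of the restrictions to $U$ of the tempered distributions $\int e^{i\xi\cdot x}d\mu(\xi)$ with $\int V(\|\xi\|_1)\,d|\mu|<\infty$. It carries the corresponding infimum norm. The choice $V=(1+t)^s$ gives the spectral Barron space $\mathscr B^s$.

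In [14], faster growth of $\varphi$ is shown to give more smoothness, and this is used to regularize numerical differentiation. Since $\varphi$ may grow arbitrarily fast, it is natural to ask how far this can be taken. *For which pairs $(\sigma,\varphi)$ does $B_\sigma^\varphi$ still contain a bump function, and which classical functions does it then contain?*

The closest earlier results are the following.

- For $\mathrm{ReLU}^k$, Wu [18] proved the dimension-free embeddings $\mathscr B^{k+1}\hookrightarrow B^k\hookrightarrow\mathscr B^{k-\epsilon}$, where $B^k$ is the Barron space of that activation. The first embedding was implicit in earlier work, and both are sharp for $k=1$ [6, 18]. The proof uses homogeneity, and [18] proposes general activations as a further problem.
- Heeringa et al. [10] obtained embeddings between Barron spaces of different activations, with norm functions of polynomial growth.
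- For the sigmoid, [14, Proposition 2.11] embeds a space with norm function $\exp(ct^\kappa)$ into a spectral space with weight $\exp(\varepsilon t^{\kappa/(1+\kappa)})$. No converse is given.
- Attali [1] bounded the polynomial approximation error of networks with analytic or Gevrey activations and constrained coefficients.

For rapidly growing $\varphi$, the difficulty is to show that a given function belongs to $B_\sigma^\varphi$. Ridgelet formulas [5, 15], and representations based on a nonzero value of $\hat\sigma$ as in [17], need global information on $\sigma$ and integrate over unbounded sets of parameters. Their cost may therefore be infinite. We instead use a truncated ridgelet formula that involves only affine contractions of one neuron, and we remove the error by iteration.

The contributions are as follows. First, we attach to each pair $(\sigma,\varphi)$ a non-decreasing *profile* $\omega$. We prove that $B_\sigma^\varphi$ contains bump functions if $\int_1^\infty\omega(t)t^{-2}dt<\infty$, and has unique continuation otherwise. The uniqueness half rests on a theorem of Beurling; the existence half is the main point.

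Second, in the convergent case we construct a weight $W$ such that

$$
\mathscr B_{W(17t)}(\Omega)\hookrightarrow B_\sigma^\varphi,\qquad
B_\sigma^{\varphi(3\,\cdot)}\hookrightarrow\mathscr B_{(1+t)^{-1-\epsilon}W(t)}(\Omega),
$$

with constants independent of $d$. No continuity, homogeneity or decay of $\sigma$ is assumed, and no regularity of $\varphi$. For $\mathrm{ReLU}^k$ this recovers Wu's exponents. For every pair in the convergent case, the first weight is optimal up to dilation.

Third, we evaluate the criterion for the usual smooth activations. For the unbounded ones we assume $\varphi(t)\gtrsim(1+t)^2$.

| Activation | $B_\sigma^\varphi$ contains a bump function if and only if |
|---|---|
| sine, cosine | $\int_1^\infty t^{-2}\log^+\varphi(t)\,dt<\infty$ |
| Gaussian, erf, GELU | $\int_1^\infty t^{-2}\sqrt{\log^+\varphi(t)}\,dt<\infty$ |
| sigmoid, tanh, arctan, softplus, SiLU | $\int_1^\infty t^{-2}\log^+\log^+\varphi(t)\,dt<\infty$ |

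The same conditions decide whether $x_1^2\in B_\sigma^\varphi$. The first row is in essence classical Fourier analysis [11, 13]. The double logarithm in the third row is familiar from Levinson's theorem [13] and Dyn'kin's pseudoanalytic extensions [8].

Finally, we prove a converse to [14, Proposition 2.11], and show that the divergent case is exactly the one in which Tikhonov regularization extrapolates.

Section 2 introduces the profile and proves unique continuation. Section 3 establishes the spectral embeddings. Section 4 treats the standard activations and regularization, and Section 5 concludes. Three technical proofs are given in the appendices.

## 2. The profile and unique continuation

### 2.1. Normalized neurons

After multiplying $\varphi$ by a constant, we may assume that $\varphi\ge1$ and $|\sigma(t)|\le\varphi(|t|)$. Measures are complex; if $\sigma$ and $f$ are real, one takes real parts. We write $\hat u(\eta)=\int u(s)e^{-i\eta s}ds$ and $I=[-\frac12,\frac12]$. The uniform distance on an interval $J$ from $F$ to the polynomials of degree at most $n$ is denoted by $\mathcal E_n(F;J)$.

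**Definition 2.1 (Profile).** Let $\mathcal G$ be the set of functions

$$
g(s)=c\,\sigma(rs+b),\qquad s\in[-1,1],\quad r,b\in\mathbb R,\quad 0\le c\le 1/\varphi(|r|+|b|).
$$

For $g\in\mathcal G$ write $G(s)=\int_0^sg$. Put

$$
E_n=\sup_{g\in\mathcal G}\mathcal E_n(G;I),\qquad \omega(t)=\log(1/E_{\lfloor t\rfloor})\in(0,\infty].
$$

We call $\omega$ the *profile* of $(\sigma,\varphi)$. The pair is *quasianalytic* if

$$
\int_1^\infty\frac{\omega(t)}{t^2}\,dt=\infty.
$$

The profile is non-decreasing and does not depend on $d$. Using the primitive $G$ allows $\sigma$ to be discontinuous. For a pair that is not quasianalytic we have $\omega(t)=o(t)$, because $\omega(t)/t\le\int_t^\infty\omega(s)s^{-2}ds$.

Every $g\in\mathcal G$ satisfies $|g|\le1$. If $|\alpha|+|\beta|\le1$, then $|r\alpha|+|r\beta+b|\le|r|+|b|$. Hence

$$
g\in\mathcal G,\quad|\alpha|+|\beta|\le1\quad\Longrightarrow\quad g(\alpha\,\cdot+\beta)\in\mathcal G.
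\tag{2.1}
$$

This invariance comes from the particular cost $\|w\|_1+|b|$ in (1.1), and it is used throughout. In the same way, for $x'\in(0,1)^{d-1}$ and $0<h\le\min(t_0,1-t_0)$,

$$
s\longmapsto\frac{\sigma(w\cdot(t_0+hs,x')+b)}{\varphi(\|w\|_1+|b|)}\quad\text{belongs to }\mathcal G.
\tag{2.2}
$$

We need three classical facts.

*Jackson's inequality* [7, Chapter 4]. If $1\le j\le n$ and $F^{(j-1)}$ is Lipschitz, then

$$
\mathcal E_n(F;I)\le\frac{(\pi/4)^j\|F^{(j)}\|_{L^\infty(I)}}{(n+1)n\cdots(n-j+2)}\le\Big(\frac3{n+1}\Big)^j\|F^{(j)}\|_{L^\infty(I)}.
\tag{2.3}
$$

In particular $E_n\to0$.

*Bernstein's inequalities.* If $\deg P\le n$ and $|P|\le1$ on $I$, then $|P(z)|\le|2z+\sqrt{4z^2-1}|^n$, with the branch of larger modulus. Consequently, with an absolute constant $C_0\ge1$,

$$
|P(z)|\le(1+4|z|)^n\quad(z\in\mathbb C),\qquad |P^{(j)}(s)|\le(C_0n)^j\quad(|s|\le\tfrac14).
\tag{2.4}
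$$

For $1\le j\le n$, the second bound follows from Cauchy's estimate on the disc of radius $j/(8n)$ about $s$, on which $|P|\le e^{Cj}$.

*Beurling's theorem* ([3, pp. 396–403]; see [4, Section 6.1]). Let $1\ge e_n\downarrow0$ and $\sum n^{-2}\log(1/e_n)=\infty$. If $F\in C(J)$ satisfies $\mathcal E_n(F;J)\le Ce_n$ and vanishes on a set of positive measure, then $F=0$ on $J$.

### 2.2. The dichotomy

**Theorem 2.2.** *Let $\sigma$ be a Borel activation, $\varphi$ a norm function for it, and $d\ge1$.*

*(a) Suppose that $(\sigma,\varphi)$ is quasianalytic. Let $f$ belong to $B_\sigma^\varphi$, or be the weak-star limit in $L^\infty(\Omega)$ of a bounded sequence in $B_\sigma^\varphi$. If $f$ agrees a.e. on a nonempty open set with an entire function $p$, for instance $p=0$, then $f=p$ a.e. in $\Omega$.*

*(b) Suppose that $(\sigma,\varphi)$ is not quasianalytic. For every open $U\subset\Omega$ and every compact subset of $U$, the space $B_\sigma^\varphi$ contains a function in $C_c^\infty(U)$ that equals $1$ on that subset.*

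Part (b) is proved in Section 3.3.

*Proof of (a).* For $\zeta\in L^1((0,1)^{d-1})$ set

$$
F_f(t)=\int_0^t\!\!\int f(s,x')\zeta(x')\,dx'\,ds.
$$

When $d=1$ the inner integral is omitted. Let $J=t_0+hI$ with $t_0,h$ as in (2.2). Since $\mathcal E_n(\cdot\,;J)$ is a continuous seminorm on $C(J)$, we obtain from (2.2) and Minkowski's inequality

$$
\mathcal E_n(F_f;J)\le hE_n\|\zeta\|_{L^1}\|f\|_{B_\sigma^\varphi}.
$$

Along a bounded weak-star convergent sequence, the functions $F_f$ are equi-Lipschitz and converge pointwise, hence uniformly. So the bound $O(E_n)$ also holds for weak-star limits. As $F_p$ is entire,

$$
\mathcal E_n(F_{f-p};J)\le Ce^{-\min(\omega(n),n)}.
$$

The series $\sum n^{-2}\min(\omega(n),n)$ diverges. Otherwise the non-decreasing sequence $\min(\omega(n),n)$ would be $o(n)$, and so eventually equal to $\omega(n)$, contradicting quasianalyticity.

Suppose $f=p$ a.e. on a box $I_1\times\dots\times I_d$, and take $\zeta$ supported in $I_2\times\dots\times I_d$. Then $F_{f-p}$ is constant on $I_1$. Its maximal interval of constancy containing $I_1$ cannot have an endpoint $t_0\in(0,1)$, by Beurling's theorem on $J$. Since $\zeta$ was arbitrary, $f=p$ a.e. on $(0,1)\times I_2\times\dots\times I_d$. Repeat the argument in the other coordinates. ∎

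**Remark 2.3.** Quasianalytic pairs need not be smooth, so a Denjoy–Carleman condition on derivatives cannot replace the profile. Take $\lambda_1=2$, $\lambda_{j+1}=\exp(2\lambda_j^2)$, and

$$
\sigma(t)=\sum_j\lambda_j^{-1/2}\cos(\lambda_jt),\qquad\varphi(t)=e^{t^2}.
$$

This lacunary series is nowhere differentiable. Let $n=\lceil4\lambda_j^2\rceil$. Elements of $\mathcal G$ with $|r|\ge\lambda_j$ are $O(e^{-n/4})$. If $|r|\le\lambda_j$, the terms after the $j$th sum to $O(e^{-n/4})$. The first $j$ terms have frequencies at most $n/4$, and Taylor's formula approximates their primitives on $I$ within $O(e^{-n})$. Thus $\omega(n)\ge n/4-C$ along a subsequence, and the pair is quasianalytic.

## 3. Relation with spectral Barron spaces

Throughout this section $(\sigma,\varphi)$ is not quasianalytic. Constants may depend on the pair and on the cutoffs fixed below, but not on $d$.

### 3.1. The spectral weight

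Let $\mathcal D$ be the class of $u\in C_c^\infty(\mathbb R)$ such that

$$
\sup_\eta\,(1+|\eta|)^Ae^{A\omega(A|\eta|)}|\hat u(\eta)|<\infty\qquad\text{for every }A\ge1.
$$

It is stable under affine changes of variable and under convolution with compactly supported integrable functions. The next lemma is a version of the classical construction in [11]; see Appendix A.

**Lemma 3.1.** *There is an even $\vartheta\in\mathcal D$ with $\vartheta\ge0$, $\int\vartheta=1$ and support in $[-\frac18,\frac18]$.*

Fix the cutoffs

$$
\chi=\mathbf 1_{[-1/8,1/8]}*\vartheta,\qquad \tilde\chi=\mathbf 1_{[-3/2,3/2]}*\vartheta.
$$

Then $\chi$ is even, is supported in $[-\frac14,\frac14]$, and satisfies $\sum_{j\in\mathbb Z}\chi(\cdot-j/4)=1$. The function $\tilde\chi$ equals $1$ on $[-1,1]$ and is supported in $[-2,2]$.

**Definition 3.2 (Spectral weight).** For $t\ge0$ define $W(t)$ by

$$
\frac1{W(t)}=\sup\big\{|\widehat{\chi g}(\lambda)|:\ g\in\mathcal G,\ |\lambda|\ge t\big\}.
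$$

Clearly $W$ is non-decreasing and $W\ge1$.

**Lemma 3.3.** *Let $0<\theta<1$ and $h=(1-\theta)/2$. There is a smooth $\chi_\theta$ with $0\le\chi_\theta\le1$, supported in $[-1,1]$ and equal to $1$ on $[-\theta,\theta]$, such that*

$$
|\widehat{\chi_\theta g}(\lambda)|\le 9/W(h|\lambda|)\qquad(g\in\mathcal G,\ \lambda\in\mathbb R).
$$

*Proof.* Put $s_j=jh/4$, and let $\chi_\theta(s)$ be the sum of $\chi((s-s_j)/h)$ over those $j$ with $|s_j|\le\theta+h/4$. There are at most $9/h$ terms. For each of them $|s_j|+h\le1$, so $g(s_j+h\,\cdot)\in\mathcal G$ by (2.1). Each term therefore contributes at most $h/W(h|\lambda|)$. ∎

The weight is comparable with the exponential of the profile.

**Proposition 3.4.** *For all $t\ge0$,*

$$
C^{-1}(1+t)^{-1}e^{\omega(t/800)}\le W(t)\le C(1+t)e^{\omega(17t)}.
\tag{3.1}
$$

*Proof.* The lower bound is needed only in Section 4.2 and is proved in Appendix B. For the upper bound, let $g\in\mathcal G$ and $u=\chi_{1/2}g$. Then $\|u\|_{L^1}\le2$ and $\|u\|_{L^2}^2\le2$. By Parseval's identity,

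$$
G(s)=\frac1{2\pi}\int\hat u(\eta)\,\frac{e^{i\eta s}-1}{i\eta}\,d\eta,\qquad s\in I.
$$

Let $n\ge4$ and split the integral into three ranges.

- For $|\eta|\le n/4$, the fraction differs on $I$ from its Taylor polynomial of degree $n$ by at most $(n/8)^n/n!\le e^{-n}$. This range gives a polynomial of degree at most $n$ plus an error of at most $ne^{-n}$.
- The range $n/4<|\eta|\le e^{n/2}$ contributes at most $3n/W(n/16)$, by Lemma 3.3.
- The range $|\eta|>e^{n/2}$ contributes at most $2e^{-n/4}$, by the Cauchy–Schwarz inequality.

Hence

$$
E_n\le ne^{-n}+2e^{-n/4}+3n/W(n/16).
$$

Since $E_n=e^{-o(n)}$, it follows that $W(n/16)\le6n/E_n$ for large $n$. Take $n=\lceil16t\rceil$ for large $t$, and use monotonicity for the remaining $t$. ∎

In particular $W$ is finite, and

$$
\int W(A|\eta|)^2|\hat u(\eta)|\,d\eta<\infty\qquad(u\in\mathcal D,\ A\ge1).
\tag{3.2}
$$

### 3.2. Representation of plane waves

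Set $V(t)=W(17t)$. The following lemma is the central step. One large Fourier coefficient of one neuron suffices to reproduce all plane waves of sufficiently lower frequency, up to a small error in a strong norm.

**Lemma 3.5.** *For each $\xi\in\mathbb R$ there are a measure $\rho_\xi$ on $\mathbb R^2$ and a function $k_\xi$ such that*

$$
e^{i\xi s}=\int\sigma(rs+b)\,d\rho_\xi(r,b)+\int e^{i\zeta s}k_\xi(\zeta)\,d\zeta\qquad\text{for all }|s|\le1,
\tag{3.3}
$$

*with*

$$
\|\rho_\xi\|_\varphi\le CV(|\xi|),\qquad\int V(|\zeta|)|k_\xi(\zeta)|\,d\zeta\le\tfrac12.
$$

*Both depend piecewise continuously on $\xi$ in these norms.*

*Proof.* Let $n=\max(n_1,\lceil16|\xi|\rceil)$, where the integer $n_1\ge16$ is fixed in Step 3. Choose $g\in\mathcal G$ and $\lambda\ge n$, depending only on $n$, with

$$
|\widehat{\chi g}(\lambda)|\ge\frac1{2W(n)}.
$$

We may take $\lambda$ positive because $\chi$ is even and $\mathcal G$ is invariant under reflection. Extend $g$ by zero outside $[-1,1]$, and define

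$$
Y(t)=\chi(t)e^{-i\lambda t},\qquad H(s)=\int g(t+s)Y(t)\,dt,\qquad F(s)=\tilde\chi(s)e^{i\xi s},
$$

$$
K(s)=\frac1{2\pi i}\int_{-1/4}^{1/4}H'(\alpha s)\,d\alpha=\frac{H(s/4)-H(-s/4)}{2\pi is}.
$$

Then $H,K\in C_c^\infty(\mathbb R)$ and $H(0)=\widehat{\chi g}(\lambda)$. We shall approximate $F$ by $K*F/H(0)$.

*Step 1: $K*F$ is a network of bounded cost.* Insert $H'(s)=-\int g(t+s)Y'(t)\,dt$ into $\int K(s-y)F(y)\,dy$ and substitute $\beta=t-\alpha y$. This gives

$$
(K*F)(s)=\iint\psi(\alpha,\beta)\,g(\alpha s+\beta)\,d\alpha\,d\beta,
$$

where

$$
\psi(\alpha,\beta)=\frac i{2\pi}\mathbf 1_{\{|\alpha|\le1/4\}}\int F(y)Y'(\beta+\alpha y)\,dy.
$$

On the support of $\psi$ we have $|\beta|\le\frac14+2|\alpha|$, so $|\alpha|+|\beta|\le1$. In particular, the zero extension of $g$ plays no role when $|s|\le1$.

The integral defining $\psi$ equals

$$
e^{-i\lambda\beta}\int\tilde\chi(y)\,(\chi'-i\lambda\chi)(\beta+\alpha y)\,e^{i(\xi-\lambda\alpha)y}\,dy.
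$$

Two integrations by parts bound it by $C\lambda/(1+|\xi-\lambda\alpha|^2)$. Thus $\|\psi\|_{L^1}\le C$, uniformly in $\lambda$ and $\xi$.

Write $g=c\,\sigma(r\cdot+b)$ on $[-1,1]$. Let $\rho_\xi$ be the image of $c\psi\,d\alpha\,d\beta/H(0)$ under $(\alpha,\beta)\mapsto(r\alpha,r\beta+b)$. It represents $K*F/H(0)$ on $[-1,1]$. Since $c\,\varphi(|r\alpha|+|r\beta+b|)\le1$ on the support of $\psi$,

$$
\|\rho_\xi\|_\varphi\le CW(n).
\tag{3.4}
$$

*Step 2: $\hat K$ is almost constant at low frequencies.* We have $\hat H(\eta)=\hat g(\eta)\hat\chi(\lambda-\eta)$, where $|\hat g|\le2$. Fourier inversion gives

$$
K(s)=\frac1{2\pi}\int\hat H(\eta)\frac{\sin(\eta s/4)}{\pi s}\,d\eta,
$$

and the integral also converges in $L^2(ds)$. Taking Fourier transforms,

$$
\hat K(\zeta)=\frac1{2\pi}\int_{|\eta|>4|\zeta|}\operatorname{sgn}(\eta)\hat H(\eta)\,d\eta.
$$

So $|\hat K|\le C$. Compare this formula with $H(0)=\frac1{2\pi}\int\hat H$. If $|\zeta|\le n/8$, the two integrands coincide for $\eta>\lambda/2$. Therefore

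$$
|\hat K(\zeta)-H(0)|\le\int_{|\eta|\ge n/2}|\hat\chi(\eta)|\,d\eta\qquad(|\zeta|\le n/8).
\tag{3.5}
$$

*Step 3: the remainder.* Since $F(s)=e^{i\xi s}$ on $[-1,1]$, identity (3.3) holds with

$$
k_\xi(\zeta)=\frac1{2\pi}\,\hat{\tilde\chi}(\zeta-\xi)\Big(1-\frac{\hat K(\zeta)}{H(0)}\Big).
$$

For $|\zeta|\le n/8$ we use (3.5). For $|\zeta|>n/8$, the bound $|\xi|\le n/16$ gives $|\zeta-\xi|\ge|\zeta|/2\ge n/16$. Hence

$$
\begin{aligned}
\int V(|\zeta|)|k_\xi|\,d\zeta
&\le CW(n)\Big(V(n/8)\int_{|\eta|\ge n/2}|\hat\chi|\,d\eta+\int_{|\eta|\ge n/16}V(2|\eta|)|\hat{\tilde\chi}|\,d\eta\Big)\\
&\le C\int_{|\eta|\ge n/16}W(34|\eta|)^2\big(|\hat\chi|+|\hat{\tilde\chi}|\big)\,d\eta.
\end{aligned}
$$

By (3.2), we can fix $n_1$ so that this is at most $\frac12$ for all $n\ge n_1$. Either $n=n_1$ or $n\le17|\xi|$, so (3.4) yields $\|\rho_\xi\|_\varphi\le CV(|\xi|)$.

Finally, dominated convergence shows that $\rho_\xi$ and $k_\xi$ are continuous in $\xi$ on each interval where $n$ is constant. ∎

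The remainder can now be removed.

**Proposition 3.6.** *There is a piecewise continuous family of measures $\tilde\rho_\xi$ on $\mathbb R^2$ with $\|\tilde\rho_\xi\|_\varphi\le CV(|\xi|)$ and*

$$
e^{i\xi s}=\int\sigma(rs+b)\,d\tilde\rho_\xi(r,b)\qquad\text{for all }|s|\le1.
$$

*Proof.* On $L^1(V(|\zeta|)d\zeta)$ define the Bochner integrals

$$
Sk=\int k(\zeta)\rho_\zeta\,d\zeta,\qquad Tk=\int k(\zeta)k_\zeta\,d\zeta.
$$

The operator $S$ is bounded into the measures with norm $\|\cdot\|_\varphi$. Also $\|T\|\le\frac12$, because $V\ge1$. By (3.3), for $|s|\le1$,

$$
\int e^{i\zeta s}k\,d\zeta=\int\sigma(rs+b)\,d(Sk)+\int e^{i\zeta s}\,Tk\,d\zeta.
$$

Iterating this identity shows that $\tilde\rho_\xi=\rho_\xi+\sum_{j\ge0}ST^jk_\xi$ has the stated properties. ∎

### 3.3. Embedding theorem

**Theorem 3.7.** *Let $(\sigma,\varphi)$ be any pair that is not quasianalytic. For $0<\theta<1$ and $\epsilon>0$, the maps*

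$$
\mathscr B_{W(17t)}(\Omega)\ \hookrightarrow\ B_\sigma^\varphi\ \xrightarrow{\ \text{restriction}\ }\ \mathscr B_{(1+t)^{-1-\epsilon}W((1-\theta)t/2)}(\theta\Omega)
\tag{3.6}
$$

*are bounded. The norm of the first is bounded independently of $d$, and that of the second is at most $3/\epsilon$. For every $\gamma>1$ we also have, with a constant independent of $d$,*

$$
B_\sigma^{\varphi(\gamma\,\cdot)}\hookrightarrow\mathscr B_{(1+t)^{-1-\epsilon}W((\gamma-1)t/2)}(\Omega).
\tag{3.7}
$$

*Moreover,*

$$
\tfrac14W(t/2)\le\|e^{itx_1}\|_{B_\sigma^\varphi}\le CW(17t)\qquad(t\ge0).
\tag{3.8}
$$

*Proof.* For $z\in\mathbb R^d\setminus\{0\}$ put $v_z=z/\|z\|_1$, and let $v_0=(1,0,\dots,0)$. Then $|v_z\cdot x|\le1$ on $\Omega$.

By Proposition 3.6, the image of $\tilde\rho_{\|\xi\|_1}$ under $(r,b)\mapsto(rv_\xi,b)$ represents $e^{i\xi\cdot x}$ on $\Omega$. Its cost is at most $CW(17\|\xi\|_1)$. These measures depend measurably on $\xi$, and integrating them against a spectral measure gives the first embedding. This also proves the upper bound in (3.8).

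For the second map, let $f$ be as in (1.1). Put $g_{w,b}(s)=\sigma(\|w\|_1s+b)/\varphi(\|w\|_1+|b|)$. Following [18], we cut off each neuron along its own direction:

$$
f_e(x)=\int\varphi(\|w\|_1+|b|)\,(\chi_\theta g_{w,b})(v_w\cdot x)\,d\rho(w,b).
$$

This bounded function equals $f$ a.e. on $\theta\Omega$. As a distribution it equals $\int e^{i\xi\cdot x}d\mu$, where $\mu$ is the image of

$$
\frac1{2\pi}\varphi(\|w\|_1+|b|)\,\widehat{\chi_\theta g_{w,b}}(\lambda)\,d\lambda\,d\rho(w,b)
$$

under $(\lambda,w,b)\mapsto\lambda v_w$. Since $\|\lambda v_w\|_1=|\lambda|$, Lemma 3.3 bounds the weighted mass of $\mu$ by

$$
\frac9{2\pi}\|\rho\|_\varphi\int(1+|\lambda|)^{-1-\epsilon}d\lambda\le\frac3\epsilon\|\rho\|_\varphi.
$$

If $f$ is given by a measure with $\|\rho\|_{\varphi(\gamma\,\cdot)}<\infty$, then the same integral defines $f(\gamma\,\cdot)\in B_\sigma^\varphi$, with no larger cost. Applying (3.6) with $\theta=1/\gamma$ and scaling back gives (3.7).

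For the lower bound in (3.8), consider the functional

$$
f\longmapsto\int_\Omega f(x)\chi(2x_1-1)e^{-itx_1}dx.
$$

By (2.2) with $t_0=h=\frac12$, its norm on $B_\sigma^\varphi$ is at most $1/(2W(t/2))$. Its value at $e^{itx_1}$ is $\frac18$. ∎

*Proof of Theorem 2.2(b).* Convolve the indicator of a small neighbourhood of the compact set with $\prod_jh^{-1}\vartheta(x_j/h)$, for small $h$. The result lies in $C_c^\infty(U)$ and equals $1$ on the compact set. It belongs to $\mathscr B_V(\Omega)$ by (3.2) and the inequality $V(\|\xi\|_1)\le\prod_jV(d|\xi_j|)$. Now apply (3.6). ∎

**Remark 3.8 (Sharpness).** By (3.8), any weight $\tilde V$ with $\mathscr B_{\tilde V}(\Omega)\hookrightarrow B_\sigma^\varphi$ satisfies $\tilde V(t)\gtrsim W(t/2)$. So the first embedding is optimal up to dilation, for every pair covered by the theorem.

Now let $\sigma=\mathrm{ReLU}^k$ and $\varphi=(1+t)^k$, with $k\ge1$ an integer. The functions $(\chi g)^{(k)}$ have uniformly bounded variation, so $W\gtrsim(1+t)^{k+1}$. The neuron $g(s)=2^{-k}s_+^k$ gives the reverse inequality. As $\varphi(3\,\cdot)\simeq\varphi$, Theorem 3.7 reduces to Wu's embeddings on the cube. One cannot take $\epsilon=0$, since $\mathscr B^1\subset C^1$ while ReLU has a kink.

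**Remark 3.9.** The embedding criterion [14, Theorem 2.9] requires a kernel expressing one activation through another. For two pairs that are not quasianalytic, Theorem 3.7 replaces this by a comparison of their weights:

$$
(1+t)^{1+\epsilon}W_2(17t)\lesssim W_1(t)\quad\Longrightarrow\quad B_{\sigma_1}^{\varphi_1(3\,\cdot)}\hookrightarrow B_{\sigma_2}^{\varphi_2}.
$$

Conversely, by (3.8), the embedding $B_{\sigma_1}^{\varphi_1}\hookrightarrow B_{\sigma_2}^{\varphi_2}$ forces $W_2(t)\lesssim W_1(34t)$.

## 4. Standard activations and regularization

### 4.1. Explicit thresholds

**Definition 4.1 (Order).** A smooth activation has *order* $\tau\in[0,1]$ if there are $0<a\le1\le A$ such that

- $\sup_{\mathbb R}|\sigma^{(k)}|\le(Ak^\tau)^k$ for all $k\ge1$, and
- $|\sigma^{(k)}(0)|\ge(ak^\tau)^k$ for all large $k$ of one fixed parity.

The sine and cosine have order $0$.

The Gaussian, erf and GELU have order $\frac12$. The upper bound follows from $|\sigma'(x+iy)|\le Ce^{Cy^2}$ and Cauchy's estimate with radius $\sqrt k$. The lower bound follows because the $2j$th derivative of $e^{-t^2/2}$ at $0$ has modulus $(2j-1)!!$.

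The sigmoid, tanh, arctan, softplus and SiLU have order $1$. Their derivatives are bounded and holomorphic in a strip. For odd $k$, the $k$th derivative at $0$ has modulus $(k-1)!$ for arctan, and is asymptotic in modulus to $2k!\,\pi^{-k-1}$ for the sigmoid. The other three cases follow from the sigmoid.

In Sections 4.1 and 4.2 we assume that

$$
\sigma\text{ is bounded}\qquad\text{or}\qquad\varphi(t)\gtrsim(1+t)^2.
\tag{4.1}
$$

Write $L=\log\varphi$ and

$$
\omega_*(t)=\inf_{u\ge1}\big\{u+L(t/u^\tau)\big\}.
$$

This non-decreasing function describes the profile, as the next proposition shows. Its proof is in Appendix C.

**Proposition 4.2.** *Let $\sigma$ have order $\tau$ and assume (4.1). There is $M\ge1$, depending only on $\sigma$, such that for all large $n$:*

*(i) $\omega(n)\ge\frac12\min\{n,\omega_*(n/M)\}-C$;*

*(ii) if $\omega_*(Mn)\le n/2$, then $\omega(n)\le M(\omega_*(Mn)+\log n)$.*

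**Theorem 4.3.** *Let $\sigma$ have order $\tau$ and assume (4.1). Put $\Psi_\tau(u)=u^{1-\tau}$ for $\tau<1$ and $\Psi_1(u)=\log^+u$. The following are equivalent:*

*(a) $\displaystyle\int_1^\infty\Psi_\tau(\log\varphi(t))\,t^{-2}dt<\infty$;*

*(b) $(\sigma,\varphi)$ is not quasianalytic;*

*(c) $B_\sigma^\varphi$ contains a nonzero function with compact support in $\Omega$;*

*(d) $x_1^2\in B_\sigma^\varphi$.*

*Proof.* Theorem 2.2 gives (b)⇔(c).

*(a)⇔(b).* A positive non-decreasing function that is integrable against $t^{-2}dt$ is $o(t)$. Proposition 4.2 therefore shows that (b) is equivalent to

$$
\int_1^\infty\omega_*(t)\,t^{-2}dt<\infty.
\tag{4.2}
$$

If $L$ is bounded, both (a) and (4.2) hold. Otherwise, for $u\ge u_0:=1+L(1)$, put $R(u)=\sup\{r:L(r)\le u\}$. By the definition of $\omega_*$,

$$
t<u^\tau R(u)\ \Rightarrow\ \omega_*(t)\le2u,\qquad t>u^\tau R(u)\ \Rightarrow\ \omega_*(t)\ge u.
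$$

By the layer-cake formula, (4.2) is thus equivalent to the finiteness of

$$
\int_{u_0}^\infty\frac{du}{u^\tau R(u)}=\int_{\{L>u_0\}}\Big(\int_{u_0}^{L(r)}\frac{du}{u^\tau}\Big)\frac{dr}{r^2}.
$$

This is condition (a).

*(b)⇒(d).* Let $m=\int s^2\vartheta(s)\,ds$. The function $\big((s^2-m)\mathbf 1_{[-2,2]}\big)*\vartheta$ lies in $\mathcal D$ and equals $s^2$ on $[-1,1]$. Apply (3.2) and (3.6).

*(d)⇒(a).* Suppose that $\rho$ represents $x_1^2$ and that (a) fails. By (4.1) and the Lipschitz continuity of $\sigma$, the integral in (1.1) defines a function $f$ on $\mathbb R^d$ of at most linear growth.

For $T\ge1$ we have $f(T\,\cdot)\in B_\sigma^{\varphi(\cdot/T)}$. The norm function $\varphi(\cdot/T)$ satisfies (4.1) and violates (a), so this pair is quasianalytic. Since $f(Tx)=T^2x_1^2$ on $(0,1/T)^d$, Theorem 2.2(a) gives $f(x)=x_1^2$ a.e. on $(0,T)^d$. For large $T$ this contradicts linear growth. ∎

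**Remark 4.4.** For the sigmoid, $f(x)$ has a limit as $x_1\to\infty$. When (a) fails, the last argument therefore also shows that $e^{ix_1}\notin B_\sigma^\varphi$. Then no space $\mathscr B_V(\Omega)$ embeds into $B_\sigma^\varphi$, so the hypothesis of Theorem 3.7 cannot be dropped.

### 4.2. Stretched exponential norm functions

**Theorem 4.5.** *Let $\sigma$ have order $\tau$, let $c,\kappa>0$, and put*

$$
\frac1q=\tau+\frac1\kappa,\qquad \ell=c^{1/(1+\kappa\tau)}.
$$

*The pair $(\sigma,\exp(ct^\kappa))$ is quasianalytic if and only if $q\ge1$. If $q<1$, there is $C_1=C_1(\sigma,\kappa)$ such that*

$$
\mathscr B_{\exp(C_1\ell t^q)}(\Omega)\hookrightarrow B_\sigma^{\exp(ct^\kappa)}\hookrightarrow\mathscr B_{\exp(\ell t^q/C_1)}(\Omega),
$$

*with constants independent of $d$. In this case $\bigcup_{c>0}B_\sigma^{\exp(ct^\kappa)}$ is exactly the set of restrictions to $\Omega$ of Gevrey functions of order $1/q$ on $\mathbb R^d$.*

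*Proof.* The first claim follows from Theorem 4.3. Let $q<1$. The two terms of $u+ct^\kappa u^{-\kappa\tau}$ are equal at $u=\ell t^q$. Hence $\ell t^q\le\omega_*(t)\le2\ell t^q+C$ for large $t$.

Propositions 4.2 and 3.4 now give $\log W(t)\asymp\ell t^q$ for large $t$, with comparison constants depending only on $\sigma$ and $\kappa$. The first embedding follows from (3.6). The second follows from (3.7), applied with $\gamma=3$ to the norm function $\exp(c(t/3)^\kappa)$.

Differentiation under the integral shows that elements of $\mathscr B_{\exp(\varepsilon t^q)}(\Omega)$ extend to Gevrey functions of order $1/q$. Conversely, such a function, multiplied by a Gevrey cutoff, has Fourier transform $O(e^{-\varepsilon|\xi|^q})$ for some $\varepsilon>0$ [16, Theorem 1.6.1]. It remains to choose $c$ small. ∎

For $\tau=1$ we get $q=\kappa/(1+\kappa)$. Thus the exponent in [14, Proposition 2.11] is optimal, and that embedding reverses after a change of the constant in the exponential.

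The theorem also compares activations. The sigmoid with $\exp(ct^2)$, GELU with $\exp(ct)$ and the sine with $\exp(ct^{2/3})$ all generate the Gevrey class of order $3/2$ as $c$ varies.

### 4.3. Tikhonov regularization with data on a subdomain

Let $U\subset\Omega$ be open, nonempty and not dense, and let $1<p<\infty$. Suppose that $f\in B_\sigma^\varphi$ is observed only on $U$, through data with $\|f^\delta-f\|_{L^p(U)}\le\delta$, where $\delta>0$.

For a network $u=\sum_ia_i\sigma(w_i\cdot x+b_i)$ write $c(u)=\sum_i|a_i|\varphi(\|w_i\|_1+|b_i|)$. Maurey's sampling argument gives networks $f_n$ with $n$ neurons, $c(f_n)\le M_f$ and $\|f-f_n\|_{L^p(\Omega)}\le r_n\to0$; see [14, Theorem 3.1]. We use the functional and parameter choice of [14, Section 3.2], with the data term restricted to $U$:

$$
\mathcal J(u)=\|u-f^\delta\|_{L^p(U)}^p+(\delta+r_n)^p\,c(u)^p.
$$

Let $u_{n,\delta}$ be any network with $\mathcal J(u_{n,\delta})\le\mathcal J(f_n)$, for example a minimizer over networks with $n$ neurons.

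**Theorem 4.6.** *Let $(\sigma,\varphi)$ be any pair.*

*(a) If it is quasianalytic, then $u_{n,\delta}\to f$ weak-star in $L^\infty(\Omega)$ as $n\to\infty$ and $\delta\to0$. If in addition $B_\sigma^\varphi\hookrightarrow W^{k,\infty}(\Omega)$ for some $k\ge1$, the convergence holds in $W^{k-1,\infty}(\Omega)$.*

*(b) If it is not quasianalytic, then no $f\in B_\sigma^\varphi$ is determined within $B_\sigma^\varphi$ by its exact values on $U$.*

*Proof.* We have $\mathcal J(f_n)\le(1+M_f^p)(\delta+r_n)^p$. Therefore

$$
c(u_{n,\delta})\le1+M_f,\qquad\|u_{n,\delta}-f\|_{L^p(U)}\le(2+M_f)(\delta+r_n).
$$

So $u_{n,\delta}-f$ is bounded in $B_\sigma^\varphi$, and every weak-star limit point vanishes on $U$. By Theorem 2.2(a), every limit point is zero. The stronger convergence follows from the Arzelà–Ascoli theorem.

For (b), add to $f$ a bump function supported in $\Omega\setminus\overline U$. ∎

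The experiments in [14] use a sine activation with four polynomial norm functions and with $\varphi(t)=e^t$. By Theorem 4.3, only the last choice falls under part (a).

## 5. Conclusion

Every generalized Barron space is of one of two kinds, and a one-dimensional quantity decides which. Either its elements are determined by their values on any open set, or it is locally comparable with a weighted spectral Barron space, with the same gap in powers of the frequency as for ReLU. For the usual smooth activations, the transition occurs near $e^t$, $e^{t^2}$ or $e^{e^t}$, according to the growth of the derivatives of $\sigma$.

The dilation constants in Theorem 3.7, and hence $C_1$ in Theorem 4.5, have not been optimized. Theorem 4.6 gives convergence but no rate. We have also left open the description of the quasianalytic spaces, which by Remark 4.4 need not contain any spectral space.

## Appendix A. Proof of Lemma 3.1

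Put $\nu(t)=\omega(t)+\log(1+t)$. For each fixed $A$, the series $\sum_j2^{-j}A\nu(A2^{j+2})$ converges. We can therefore let $A_j\to\infty$ so slowly that the integers $m_j=\lceil A_j\nu(A_j2^{j+2})\rceil$ satisfy $\sum_jm_j2^{-j}<\infty$.

Convolve $m_j$ copies of the uniform distribution on $[-2^{-j},2^{-j}]$, over all $j\ge1$. This gives an even, compactly supported probability measure with Fourier transform

$$
\prod_{j\ge1}\Big(\frac{\sin(2^{-j}\eta)}{2^{-j}\eta}\Big)^{m_j}.
$$

For $2^{j+1}\le|\eta|\le2^{j+2}$, the modulus of this product is at most $2^{-m_j}\le2^{-A_j\nu(A_j|\eta|)}$. So the measure has a density in $\mathcal D$. A dilation gives the required support. ∎

## Appendix B. The lower bound in Proposition 3.4

It suffices to treat $t\ge800$. Let $g\in\mathcal G$, $|\lambda|\ge t$ and $n=\lfloor t/800\rfloor$. We must show that $|\widehat{\chi g}(\lambda)|\le CtE_n$.

*Reduction to frequency $t/2$.* Put $h=t/(2|\lambda|)\le\frac12$, $s_j=jh/4$, and

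$$
u_j(y)=\chi(y)\chi(s_j+hy),\qquad g_j(y)=g(s_j+hy).
$$

At most $4/h$ of the $u_j$ are nonzero, and for these $g_j\in\mathcal G$ by (2.1). The partition of unity gives

$$
\widehat{\chi g}(\lambda)=h\sum_je^{-i\lambda s_j}\widehat{u_jg_j}(\mu),\qquad\mu=h\lambda,\quad|\mu|=t/2.
$$

It is thus enough to prove $|\widehat{u_jg_j}(\mu)|\le CtE_n$.

The $u_j$ are supported in $[-\frac14,\frac14]$ and are uniformly bounded in $C^1$. Writing $\hat u_j$ as a convolution and using $h\le1$, we obtain

$$
\|\hat u_j\|_{L^1}\le C,\qquad\int_{|\eta|\ge t/4}|\hat u_j|\le C\int_{|\eta|\ge t/8}|\hat\chi|\le CE_n.
\tag{B.1}
$$

*A Gaussian window.* Let $P$ be the best approximation of degree $n$ on $I$ to the primitive $G_j$ of $g_j$. Then $|P|\le1$ on $I$. Define

$$
\Theta(z)=\sqrt{144n/\pi}\int_{-3/8}^{3/8}e^{-144n(z-s)^2}ds.
$$

For real $x,y$ we have $0\le\Theta(x)\le1$ and $|\Theta(x+iy)|\le e^{144ny^2}\Theta(x)$. Gaussian tail bounds give

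$$
1-\Theta(x)\le e^{-2n}\quad(|x|\le\tfrac14),\qquad\Theta(x)\le e^{-9nx^2}\quad(|x|\ge\tfrac12).
$$

By (2.4), $|P(z)|\le e^{4n|z|}$. Hence the $L^1$ norm of $P\Theta$ is at most $3$ on $\mathbb R$, and at most $3e^{150n}$ on $\mathbb R\pm i$. Shifting the contour gives

$$
|\widehat{(P\Theta)'}(\eta)|\le3|\eta|\min\{1,e^{150n-|\eta|}\}.
\tag{B.2}
$$

*Conclusion.* Write $g_j=(G_j-P\Theta)'+(P\Theta)'$. On the support of $u_j$ we have $|G_j-P\Theta|\le E_n+e^{-2n}$. After an integration by parts, the first term contributes at most $Ct(E_n+e^{-2n})$ to $\widehat{u_jg_j}(\mu)$.

The second term contributes $\frac1{2\pi}\int\hat u_j(\mu-\eta)\widehat{(P\Theta)'}(\eta)\,d\eta$. Split this integral at $|\eta|=t/4$. By (B.1) and (B.2), its modulus is at most $Ct(E_n+e^{-t/16})$.

Since $\omega(t)=o(t)$, both $e^{-2n}$ and $e^{-t/16}$ are $O(E_n)$. ∎

## Appendix C. Proof of Proposition 4.2

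*(i)* Let $g=\sigma(r\cdot+b)/\Phi$ with $\Phi=\varphi(|r|+|b|)$, and let $n\ge2$. By (4.1), $\mathcal E_n(G;I)\le C\Phi^{-1/2}$. By (2.3),

$$
\mathcal E_n(G;I)\le(3A|r|k^\tau/n)^k\,\Phi^{-1}\qquad(1\le k\le n-1).
$$

Put $M_1=3eA$. Let $k$ be the largest integer in $[1,n-1]$ with $|r|k^\tau\le n/M_1$, or $k=0$ if there is none. In either case,

$$
\mathcal E_n(G;I)\le Ce^{-k}\Phi^{-1/2}.
$$

If $k=n-1$, this is $O(e^{-n})$. Otherwise $|r|>n/(M_1(k+1)^\tau)$, so $k+1+\log\Phi\ge\omega_*(n/M_1)$. This proves (i).

*(ii)* Put $M_2=2e^2C_0/a$ and $\Lambda=M_2n$, and assume $\omega_*(\Lambda)\le n/2$. Choose $u\ge1$ with

$$
u+L(\Lambda/u^\tau)\le\omega_*(\Lambda)+1.
$$

Let $k\in[u+\log n,\,u+\log n+2]$ be an integer of the parity in Definition 4.1, and set $r=\Lambda/k^\tau$. For large $n$ we have $3\le k\le n\le e^k$.

Let $\Sigma(s)=\int_0^s\sigma(rt)\,dt$, and let $P$ be its best approximation of degree $n$ on $I$. Put $v=\Sigma-P$. Then

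$$
\Delta:=\|v\|_{C(I)}\le\varphi(r)E_n,\qquad\|P\|_{C(I)}\le Cn.
$$

By (2.4), for $j\in\{k,2k\}$, $|s|\le\frac14$ and large $n$,

$$
|P^{(j+1)}(s)|\le Cn^2(C_0n)^j\le C2^{-j}(a\Lambda)^j\le\tfrac12(a\Lambda)^j.
$$

Since $\Sigma^{(j+1)}(s)=r^j\sigma^{(j)}(rs)$, it follows that

$$
|v^{(k+1)}(0)|\ge\tfrac12(a\Lambda)^k,\qquad|v^{(2k+1)}(s)|\le2(2A\Lambda)^{2k}\quad(|s|\le\tfrac14).
$$

Set $\varepsilon=a/(18e^2A^2)$ and $h=\varepsilon k/\Lambda\le\frac14$. Let $Q$ be the Taylor polynomial of $v$ at $0$ of degree $2k$. Taylor's formula gives

$$
\max_{[-h,h]}|Q|\le\Delta+\frac{2h}{2k+1}(eA\varepsilon)^{2k}.
$$

On the other hand, (2.4), rescaled to $[-h,h]$, and Cauchy's estimate on $|z|=h$ give

$$
9^k\max_{[-h,h]}|Q|\ge\frac{|v^{(k+1)}(0)|\,h^{k+1}}{(k+1)!}\ge\frac h{2(k+1)}(a\varepsilon)^k.
$$

As $(eA\varepsilon)^2=a\varepsilon/18$, these two inequalities imply

$$
\Delta\ge\frac h{2(k+1)}\Big(\frac{a\varepsilon}9\Big)^k(1-2^{2-k})\ge e^{-Ck}.
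$$

Here we used $n\le e^k$, and $C$ depends only on $\sigma$. Consequently,

$$
\omega(n)\le Ck+L(r)\le C'\big(\omega_*(M_2n)+\log n\big).
$$

Taking $M=\max(M_1,M_2,C')$ completes the proof. ∎
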